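\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pr}{\textup{P}}
\newcommand{\expect}{\textup{E}}
\newcommand{\gcv}{\textup{GCV}}
\newcommand{\cv}{\textup{CV}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\lambdahat}{\hat{\lambda}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}
\allowdisplaybreaks

\title{A Sharp Oracle Inequality for Generalized Cross-Validation in Ridge Regression under Arbitrary Misspecification}
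\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that ridge regression tuned by generalized cross-validation attains the smallest out-of-sample excess risk on the ridge path, however badly the linear model is misspecified. With high probability, its root excess risk exceeds that of the best tuning parameter by at most $(\log n)^C/\sqrt n$. The response needs only a bounded second moment and nondegenerate noise. Quadratic forms in the whitened covariates are assumed to concentrate, but the dimension and the covariance matrix are unrestricted and do not enter the constants. No candidate set has to be chosen: both generalized cross-validation and the oracle search over all tuning parameters for which the regularized Gram matrix is positive definite, including negative ones. The inequality holds even when generalized cross-validation is inconsistent for the prediction risk, and its remainder is optimal up to the power of the logarithm.
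\end{abstract}
\noindent\textbf{Keywords}: Generalized cross-validation, oracle inequality, excess risk, model misspecification, negative regularization.

\section{Introduction}
Ridge regression \citep{hk1970} has a single tuning parameter, and the best value of this parameter can lie almost anywhere. With more covariates than observations, directions of small variance already shrink the fit, so that the best value may be zero or negative \citep{kls2020,wx2020,tb2023}. A standard way to choose it is generalized cross-validation (GCV), introduced by \cite{cw1978} and \cite{ghw1979}.

The classical justification of GCV is due to \cite{l1986}. For a fixed design with homoskedastic Gaussian errors, and under a condition on the eigenvalues, the ratio of the in-sample loss of the selected estimator to the smallest attainable loss tends to one. This statement is informative even when the loss vanishes quickly. \cite{k1994} proved finite-sample inequalities of this kind for Mallows' criterion, and \cite{a1991} studied the effect of heteroskedasticity.

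The theory for out-of-sample prediction follows a different route, which is to show that GCV is uniformly close to the prediction risk. \cite{hmrt2022} and \cite{pwrt2021} did so for linear models in which the dimension $p$ is proportional to the sample size $n$ and the spectrum of the covariance matrix is bounded. Quantitative results in the proportional regime are given by \cite{hx2023} and \cite{sd2026}. \cite{whs2022} allowed general covariances under a local random matrix law. \cite{ms2024} obtained a dimension-free bound of order $n^{-1/2}$ for concentrated features and nonnegative tuning parameters, up to logarithms and factors depending on the spectrum, with a regression function in the span of the features. For misspecified models, \cite{prt2022} assumed more than four moments of the response, and \cite{yms2026} treated a fixed positive tuning parameter for neural network features and uniformly integrable squared responses. Our starting point is \cite{s2026}, who assumes only two moments and allows some negative tuning parameters, but requires the specification error to vanish.

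These results leave open whether GCV tunes well when the specification error does not vanish and has only two moments. Uniform consistency cannot answer this question, because GCV can then be inconsistent. Even in a correctly specified model, GCV differs from the risk by a term of order $n^{-1/2}$, which is often much larger than the optimal excess risk. For instance, if the eigenvalues are $j^{-2k}$ with $k>1/2$ and the coefficient vector is bounded, the optimal excess risk is $O_{\pr}(n^{-2k/(2k+1)})$. In addition, the known guarantees for negative tuning parameters use a candidate set that depends on the unknown covariance matrix, and they exclude the diverging spikes for which negative values help most.

In this paper, we compare the selected estimator with the oracle directly. Let $\cE(\lambda)$ be the out-of-sample excess risk over the best linear predictor, and let $\lambdahat$ minimize GCV over the whole ridge path. We show that, with high probability,
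\[
\sqrt{\cE(\lambdahat)}\le\min_{\lambda}\sqrt{\cE(\lambda)}+\frac{(\log n)^C}{\sqrt n}
\]
for every dimension, every covariance matrix, and every regression function with a bounded second moment. Hence, optimality in the ratio sense of \cite{l1986} holds out of sample whenever the optimal excess risk exceeds $1/n$ by a sufficiently large power of $\log n$. One statement covers $p\ll n$, $p=n$, and $p\gg n$, with decaying or spiked spectra. To our knowledge, an inequality of this accuracy for GCV is new even for correctly specified Gaussian models.

One of our assumptions is stronger than its counterpart in \cite{s2026}. We require light-tailed quadratic forms in the covariates, as do \cite{cm2024} and the results for concentrated features in \cite{ms2024}, instead of $4+\eta$ moments. We show that the inequality is false under any fixed number of moments.

Section 2 defines the estimator and the two criteria. Section 3 states the assumptions and the oracle inequality. Section 4 applies it to a spiked model and gives a lower bound for the remainder. Section 5 concludes, and all proofs are in the appendix.

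\section{Model, GCV, and Excess Prediction Risk}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The smallest eigenvalue of a symmetric matrix $B$ is $\lambda_{\min}(B)$.

Let $(x_i,y_i)\in\real^p\times\real$, $i=0,1,\ldots,n$, be independent and identically distributed, where $(x_0,y_0)$ is a test point. Both $p$ and the distribution may depend on $n$. Suppose that $\Sigma=\expect(x_ix_i^T)$ is positive definite, and write
\[
y_i=f(x_i)+\epsilon_i=x_i^T\beta_0+u_i,\qquad f(x_i)=\expect(y_i|x_i),\qquad \beta_0=\Sigma^{-1}\expect(x_iy_i).
\]
The error $u_i$ is the sum of the noise $\epsilon_i$ and the specification error $f(x_i)-x_i^T\beta_0$. It satisfies $\expect(x_iu_i)=0$, but its conditional mean need not be small.

Let $X\in\real^{n\times p}$ and $Y\in\real^n$ collect the training data, and put $K=XX^T/n$. For $\lambda>-\lambda_{\min}(K)$, define
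\begin{equation}\label{eq:def}
Q_\lambda=(K+\lambda I)^{-1},\qquad \betahat_\lambda=\frac1nX^TQ_\lambda Y,\qquad \gcv(\lambda)=\frac{n\|Q_\lambda Y\|^2}{(\tr Q_\lambda)^2}.
\end{equation}
The smoother matrix is $S_\lambda=I-\lambda Q_\lambda$. Thus, for $\lambda\ne0$, the last expression is the usual criterion $n^{-1}\|Y-X\betahat_\lambda\|^2/(1-\tr(S_\lambda)/n)^2$. The prediction risk and the excess risk are
\[
R(\lambda)=\expect[(y_0-x_0^T\betahat_\lambda)^2|X,Y],\qquad
\cE(\lambda)=R(\lambda)-\expect(u_0^2)=\|\Sigma^{1/2}(\betahat_\lambda-\beta_0)\|^2.
\]

We search over the entire interval
\[
\Lambda=[-\lambda_{\min}(K),\infty].
\]
Because $\gcv$ and $\cE$ are nonnegative rational functions of $\lambda$, they extend continuously to the endpoints with values in $[0,\infty]$. The interval contains the minimum norm least squares estimator at $\lambda=0$ and the zero estimator at $\lambda=\infty$. If $X$ has full row rank, it contains all negative values up to the first pole. We let $\lambdahat$ be any minimizer of $\gcv$ over $\Lambda$, and $\lambda^*$ any minimizer of $\cE$ over $\Lambda$. The oracle $\lambda^*$ therefore uses both the realized sample and the true distribution.

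\section{Theoretical Results}
We use three assumptions, with constants that do not depend on $n$.

\begin{as}\label{as1}
$\expect(y_i^2)\le C_y$.
\end{as}
\begin{as}\label{as2}
For some $c_0\in(0,1)$, we have $\sup_{t\in\real}\pr(|y_i-t|\le c_0\,|\,x_i)\le1-c_0$ almost surely.
\end{as}
\begin{as}\label{as3}
For some $L\ge1$, the vector $z_i=\Sigma^{-1/2}x_i$ satisfies
\[
\big(\expect|z_i^TBz_i-\tr B|^k\big)^{1/k}\le(Lk)^L\|B\|_F
\]
for all nonrandom symmetric matrices $B$ and all $k\ge2$.
\end{as}

Assumption \ref{as2} says that the response is not almost determined by the covariates. It holds if $\epsilon_i$ is independent of $x_i$ with a fixed nondegenerate distribution. It also allows heteroskedastic noise, and binary responses with conditional probabilities bounded away from zero and one. Assumption \ref{as3} follows from the Hanson--Wright inequality. It therefore holds when $z_i$ is centered and has independent sub-Gaussian coordinates \citep{rv2013} or the convex concentration property \citep{a2015}. None of the assumptions restricts $p$ or the eigenvalues of $\Sigma$.

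Fix $\nu\ge1$, and put
\[
\ell=(\log n)^\nu,\qquad M=\ell^6.
\]
The letters $C$ and $c$ denote positive constants that depend only on $(C_y,c_0,L,\nu)$ and may change between occurrences. The lemmas are stated for $n\ge C$. An event holds \emph{with overwhelming probability} if its complement has probability at most $C_qn^{-q}$ for every $q>0$. We write $U\prec V$ or $U=\Op(V)$ if, for every $q>0$, there is $C_q$ such that
\[
\pr\{|U|>(\log n)^{C_q}V\}\le C_qn^{-q}.
\]
Here, $C_q$ depends only on $q$ and $(C_y,c_0,L,\nu)$. In particular, $M\prec1$.

We parametrize the path by the effective regularization $\mu>0$, as is customary in the random matrix analysis of ridge regression. With $\theta=\Sigma^{1/2}\beta_0$, define
\[
D_\mu=\Sigma(\Sigma+\mu I)^{-1},\quad b_\mu=(I-D_\mu)\theta,\quad s(\mu)=\frac{\tr D_\mu^2}{n},\quad \lambda(\mu)=\mu\Big(1-\frac{\tr D_\mu}{n}\Big).
\]
The function $s$ decreases strictly from $p/n$ to zero, and $\lambda'(\mu)=1-s(\mu)$. Let
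\[
\cM=\{\mu>0:s(\mu)\le1-1/M\}.
\]
If $p/n\le1-1/M$, then $\lambda(\cM)=(0,\infty)$ is the whole interior of $\Lambda$. Otherwise, $\cM=[\mu_0,\infty)$ and $\lambda(\cM)=[\lambda_0,\infty)$, where $s(\mu_0)=1-1/M$ and $\lambda_0=\lambda(\mu_0)$. The set $\cM$ is used only in the analysis. We first expand GCV accurately on $\lambda(\cM)$, and then show that neither $\lambdahat$ nor $\lambda^*$ lies below $\lambda_0$.

The first lemma concerns only the design. Let $H_\lambda=\Sigma^{1/2}X^TQ_\lambda/n$, so that $\cE(\lambda)=\|H_\lambda Y-\theta\|^2$.

\begin{lem}\label{lem1}
Under Assumption \ref{as3}, with overwhelming probability, $K+\lambda(\mu)I$ is positive definite for all $\mu\in\cM$. Moreover,
\begin{gather*}
\sup_{\mu\in\cM}\max_i|\mu(Q_{\lambda(\mu)})_{ii}-1|\prec n^{-1/2},\\
\sup_{\mu\in\cM}\Big|\|H_{\lambda(\mu)}\|_F^2-\frac{s(\mu)}{1-s(\mu)}\Big|\prec n^{-1/2},\qquad
\sup_{\mu\in\cM}\|H_{\lambda(\mu)}\|^2\prec n^{-1/4}.
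\end{gather*}
\end{lem}

The second lemma is the central estimate. Define
\[
\sigma_n^2=\avg u_i^2,\qquad \cE^\circ(\mu)=\frac{\|b_\mu\|^2+\sigma_n^2s(\mu)}{1-s(\mu)}.
\]

\begin{lem}\label{lem2}
Under Assumptions \ref{as1}--\ref{as3}, with probability at least $1-C/\ell$, we have $\sigma_n^2\ge c$ and, for all $\mu\in\cM$ and $\lambda=\lambda(\mu)$,
\[
|\gcv(\lambda)-\sigma_n^2-\cE(\lambda)|+|\cE(\lambda)-\cE^\circ(\mu)|\le(\log n)^C\left(\sqrt{\frac{\cE(\lambda)}{n}}+\frac1n\right).
\]
\end{lem}

Thus, the leading part of $\gcv(\lambda)-R(\lambda)$ is $\sigma_n^2-\expect(u_0^2)$. This term need not vanish, but it does not depend on $\lambda$ and has no effect on tuning. What remains is small relative to the excess risk itself. With the error variance in place of $\sigma_n^2$, the expression $\cE^\circ$ is the familiar deterministic equivalent of the excess risk \citep{hmrt2022,cm2024,pdt2024}. We use it to identify the scale of the remainder.

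Below $\lambda_0$, the tuning parameter approaches the spectrum of $-K$, and concentration eventually fails. The next two lemmas replace concentration with monotonicity and small-ball estimates.

\begin{lem}\label{lem3}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $p/n>1-1/M$. With probability at least $1-C/\ell$, we have $\gcv(\lambda)>\gcv(\infty)$ for all $\lambda\in\Lambda$ with $\lambda\le\lambda_0$.
\end{lem}

\begin{lem}\label{lem4}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $p/n>1-1/M$. With probability at least $1-C/\ell$, we have $\cE(\lambda)\ge cM>\cE(\infty)$ for all $\lambda\in\Lambda$ with $\lambda\le\lambda_0$.
\end{lem}

The four lemmas lead to our main result.

\begin{thm}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\nu\ge1$. There is a constant $C$, depending only on $(C_y,c_0,L,\nu)$, such that the following holds for all $n\ge3$, all $p$, and all $\Sigma$. With probability at least $1-C(\log n)^{-\nu}$, every minimizer $\lambdahat$ of $\gcv$ over $\Lambda$ satisfies
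\[
\sqrt{\cE(\lambdahat)}\le\sqrt{\cE(\lambda^*)}+\frac{(\log n)^C}{\sqrt n}.
\]
\end{thm}

Since $\cE(\lambda^*)\le\cE(\infty)=\|\theta\|^2\le C_y$, the theorem always gives $R(\lambdahat)-R(\lambda^*)\to0$ in probability. It also gives optimality in the ratio sense.

\begin{cor}\label{cor1}
Let Assumptions \ref{as1}--\ref{as3} hold, and put $\rho_n=\inf_{\mu>0}\{\|b_\mu\|^2+s(\mu)\}$. There is a constant $C$ such that, if $n\rho_n/(\log n)^C\to\infty$, then $\cE(\lambdahat)/\cE(\lambda^*)\to1$ in probability.
\end{cor}

\begin{rem}
Apart from the logarithm, the condition on $\rho_n$ corresponds to the condition of \cite{l1986} that $n$ times the optimal risk diverges. No analogue of his additional eigenvalue condition is needed for the out-of-sample loss.
\end{rem}

\section{Examples}
We first consider the equicorrelated design of \cite{kls2020}, which is also used in the simulations of \cite{s2026}. Its largest eigenvalue diverges, so it is not covered by the theory of the latter paper. We take a weak correlation, for which the extent of the negative range decides whether the excess risk vanishes.

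\begin{prop}\label{prop1}
Let $x_i\sim N(0,I+n^{-1}\mathbf 1\mathbf 1^T)$, where $\gamma=p/n\sim n^t$ for some $t\in(0,2)$. Let $y_i=x_i^T\beta+\delta(x_i)+\epsilon_i$, where $\beta$ is proportional to $\mathbf 1$, $\beta^T\Sigma\beta=\alpha>0$ is fixed, $\delta$ is any even function with $\expect[\delta(x_i)^2]=O(1)$, and $\epsilon_i\sim N(0,1)$ is independent of $x_i$. Then,
\[
\cE(\lambdahat)=(2+o_{\pr}(1))\sqrt{\alpha\sigma_n^2/\gamma}=(1+o_{\pr}(1))\,\cE(\lambda^*).
\]
In contrast, for each fixed $\kappa\in(0,1)$, the minimum of $\cE$ over $\{\lambda\in\Lambda:\lambda\ge-\kappa^2\gamma\}$ is bounded away from zero with probability tending to one.
\end{prop}

The last set contains all nonnegative tuning parameters and the candidates $\lambda\ge-\kappa^2(1-\sqrt\gamma)^2$ of \cite{s2026}. Large gains from negative regularization are known for correctly specified spiked models \citep{tb2023,z2026}. The proposition shows that GCV realizes the gain with the exact constant, without a validation sample, and under a specification error that does not vanish.

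The second example is a variant of the rare-event regression function of \cite{s2026}. It shows the limits of Theorem \ref{thm1}.

\begin{prop}\label{prop2}
Let $p=1$, and let $x_i$ have a fixed continuous symmetric distribution with unit variance and unbounded support. Choose $q_n$ with $\pr(|x_i|>q_n)=1/n$, and let $y_i=\sqrt n\,1(|x_i|>q_n)+\epsilon_i$, where $\epsilon_i\sim N(0,1)$ is independent of $x_i$. Then, Assumptions \ref{as1} and \ref{as2} hold, $\cE(\lambda^*)=0$, and
\[
\liminf_{n\to\infty}\pr\{\cE(\lambdahat)\ge q_n^2/(2n)\}\ge\exp(-1).
\]
\end{prop}

For a Gaussian covariate, $q_n^2\sim2\log n$. Hence, the remainder in Theorem \ref{thm1} cannot be $o(\sqrt{\log n/n})$. For a standardized Student covariate with $k>2$ degrees of freedom, $q_n^2$ is of order $n^{2/k}$. Hence, no fixed number of moments can replace Assumption \ref{as3}. In the Gaussian case, $\sigma_n^2-1$ converges in distribution to a Poisson variable with mean one, whereas $\expect(u_0^2)=2$. By Lemma \ref{lem2}, GCV is then inconsistent at every $\lambda$, although Theorem \ref{thm1} applies.

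\section{Conclusion}
GCV selects a nearly optimal ridge estimator without an approximately correct model, a proportional regime, a well-conditioned covariance matrix, or a restricted candidate set. In the relevant part of the path, its error is a shift that does not depend on the tuning parameter, plus a term that scales with the excess risk. In the rest of the path, both GCV and the risk are too large for a minimum to occur. We have not determined the best power of the logarithm, nor the exact remainder for covariates with finitely many moments.

\appendix
\section*{Appendix}
Let $[n]=\{1,\ldots,n\}$, and let $Z=X\Sigma^{-1/2}$ have rows $z_i^T$. We say that $U\prec V$ on an event if the bound holds after $U$ is multiplied by the indicator of that event. Bounds of this type hold simultaneously over polynomially many indices, by the union bound.

If $B$ is independent of $z_i$, Assumption \ref{as3} and Markov's inequality with $k=\log n$ give the first of the bounds
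\begin{equation}\label{eq:hw}
z_i^TBz_i-\tr B\prec\|B\|_F,\qquad\|Bz_i\|\prec\|B\|_F,\qquad z_j^TBz_i\prec\|B\|_F.
\end{equation}
The second, in which $B$ may be rectangular, follows by applying the first to $B^TB$. The third, for $j\ne i$ and $B$ independent of $(z_i,z_j)$, follows by applying the second twice.

Besides Bernstein's inequality and Kolmogorov's continuity criterion, we use the following published results.
\begin{itemize}
\item[(F1)] \cite[Theorem 2.1]{bt2008}. For square integrable martingale differences $d_j$ and $t,v>0$,
\[
\pr\Big\{\Big|\sum_jd_j\Big|\ge t,\ \sum_j\big(d_j^2+\expect[d_j^2|\mathcal F_{j-1}]\big)\le v\Big\}\le2\exp\{-t^2/(2v)\}.
\]
\item[(F2)] \cite[Theorem 2.1]{rv2013}. If $\varsigma$ is a vector of independent uniform signs and $\|B\|\le1$, then $\pr\{|\|B\varsigma\|-\|B\|_F|>t\}\le2\exp(-ct^2)$.
\item[(F3)] The Kolmogorov--Rogozin inequality \citep{r1961}. Put $\mathcal Q(U,t)=\sup_v\pr(|U-v|\le t)$. For independent $U_i$ and $0<t_i\le t$,
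\[
\mathcal Q\Big(\sum_iU_i,t\Big)\le Ct\Big\{\sum_it_i^2\big(1-\mathcal Q(U_i,t_i)\big)\Big\}^{-1/2}.
\]
\end{itemize}

We begin with two auxiliary lemmas. The first averages leave-one-out quantities. Its proof uses the binary decomposition of \cite{bkz2020}, which builds on \cite{fv2019}. We add random weights, because a single error $u_j$ may be as large as $\sqrt n$.

\begin{lem}\label{lem5}
Let $\zeta_1,\ldots,\zeta_n$ be independent. Let $\omega_i$ be a function of $\zeta_i$ with $1\le\omega_i\le C\sqrt{n\ell}$ and $\expect(\omega_i^2)\le C$. Let $\xi_i$ and $\xi_i^j$, $j\ne i$, be functions of $(\zeta_1,\ldots,\zeta_n)$ with fourth moments at most $n^C$. Suppose that $\xi_i^j$ does not depend on $\zeta_j$, and that
\[
\expect(\xi_i|\zeta_k,k\ne i)=0,\qquad\xi_i\prec\omega_i,\qquad\xi_i-\xi_i^j\prec\omega_i\omega_j/\sqrt n.
\]
Then, $\sum_i\omega_i^2\prec n$ and $\sum_i\xi_i\prec\sqrt n$.
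\end{lem}

\begin{proof}
Put $\omega(J)=(\sum_{j\in J}\omega_j^2)^{1/2}$. Bernstein's inequality gives $\omega([n])^2\prec n$.

All variables below have polynomially bounded fourth moments. If such a variable satisfies $\eta\prec1$, then $\expect(\eta^2|\mathcal F)\prec1$ for any $\sigma$-field $\mathcal F$, and $\expect(\omega_j^2\eta^2|\mathcal F)\prec1$ if $\mathcal F$ is independent of $\zeta_j$. Indeed, split according to whether $|\eta|\le(\log n)^{C_q}$. The remaining part has expectation at most $C_qn^{C-q/2}$ by the Cauchy--Schwarz inequality, and Markov's inequality applies.

Suppose that the variables $\zeta_j$, $j\in J$, are revealed one at a time, starting from a $\sigma$-field generated by other $\zeta_k$. Let $d_j$ be martingale differences for this filtration, and let $b>0$ be measurable at the start. Then,
\begin{equation}\label{eq:mart}
d_j\prec b\,\omega_j\ \ (j\in J)\quad\Longrightarrow\quad\sum_{j\in J}d_j\prec b\,\omega(J).
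\end{equation}
To see this, note that $b^{-2}\sum_j(d_j^2+\expect[d_j^2|\mathcal F_{j-1}])\prec\omega(J)^2+|J|\le2\omega(J)^2$ by the preceding paragraph. Now apply (F1) to $d_j/b$ on each of the $O(\log n)$ dyadic ranges of $\omega(J)$.

Split $[n]$ repeatedly into nearly equal halves until only singletons remain. For a block $J$ containing $i$, let $\xi_{i,J}=\expect(\xi_i|\zeta_i,(\zeta_k)_{k\notin J})$, and let $J'$ denote the sibling of $J$. Telescoping gives
\begin{equation}\label{eq:tree}
\sum_i\xi_i=\sum_i\expect(\xi_i|\zeta_i)+\sum_{J\ne[n]}\sum_{i\in J}(\xi_{i,J}-\xi_{i,J\cup J'}).
\end{equation}
The first sum is $\Op(\sqrt n)$ by \eqref{eq:mart}. Expand $\xi_{i,J}-\xi_{i,J\cup J'}$ as a martingale by revealing $\zeta_j$, $j\in J'$. Its $j$th difference is unchanged when $\xi_i$ is replaced by $\xi_i-\xi_i^j$, and is therefore $\Op(\omega_i\omega_j/\sqrt n)$. By \eqref{eq:mart},
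\[
\xi_{i,J}-\xi_{i,J\cup J'}\prec\omega_i\,\omega(J')/\sqrt n.
\]
Given $(\zeta_k)_{k\notin J}$, these variables are independent and centered as $i$ ranges over $J$. A second use of \eqref{eq:mart} bounds their sum by $\Op(\omega(J)\omega(J')/\sqrt n)$. At each depth, $\sum_J\omega(J)\omega(J')\le\omega([n])^2\prec n$. There are $O(\log n)$ depths, so \eqref{eq:tree} proves the claim.
\end{proof}

The second auxiliary lemma is a lower bound that is insensitive to the regression function. We write $\phi(t)=t/(1+t)$. By the monotonicity of eigenvalues, $\tr\phi(B)$ is increasing in $B\succeq0$, and $\tr\phi(B)\ge\tr(B)/2$ if $0\preceq B\preceq I$.

\begin{lem}\label{lem6}
Let Assumption \ref{as2} hold. Let $F(\lambda)$, for $\lambda$ in an interval, be $n\times n$ matrices determined by $X$ such that $0\preceq F(\lambda)\preceq I$ and whose entries are rational functions of degree at most $Cn$. With overwhelming probability, if $\|Y\|^2\le n\ell$, then
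\[
Y^TF(\lambda)Y\ge c\tr F(\lambda)\quad\text{for all $\lambda$ with }\tr F(\lambda)\ge\ell^2.
\]
\end{lem}

\begin{proof}
Condition on $X$, fix $F=F(\lambda)$, and put $B=F^{1/2}$. Let $Y'$ be a conditionally independent copy of $Y$, and let $\Delta=\diag(|y_i-y_i'|)$. Then $Y-Y'$ has the law of $\Delta\varsigma$, with independent signs $\varsigma$, and
\[
\pr(\|BY\|\le t\,|X)^2\le\pr(\|B\Delta\varsigma\|\le2t\,|X).
\]
The matrix $B_1=(I+B\Delta^2B)^{-1/2}B\Delta$ satisfies $\|B_1\|\le1$ and $\|B_1\varsigma\|\le\|B\Delta\varsigma\|$. Replacing $\Delta_{ii}$ by the smaller number $c_01(\Delta_{ii}>c_0)$ shows that
\[
\|B_1\|_F^2=\tr\phi(B\Delta^2B)\ge\frac{c_0^2}{2}\sum_iF_{ii}1(\Delta_{ii}>c_0).
\]
The indicators are independent with means at least $c_0$, and $0\le F_{ii}\le1$. By Bernstein's inequality, the right side is at least $c\tr F$ except with probability $\exp(-c\tr F)$. Applying (F2) given $\Delta$, we obtain
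\[
\pr(Y^TFY\le c\tr F\,|X)\le C\exp(-c\tr F).
\]
Each entry of $F(\lambda)$ is bounded by one and has at most $Cn$ intervals of monotonicity. The curve $F(\cdot)$ therefore has length at most $Cn^3$ in the Frobenius norm, and its part with $\tr F\ge\ell^2$ contains an $n^{-2}$-net of size $Cn^5$. A union bound over the net applies because $\ell\ge\log n$. Passing to the nearest net point changes $Y^TFY$ and $\tr F$ by at most one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
We combine a block linearization with a continuity argument, as in the theory of local laws (see \citealt{ky2017}). Our linearization depends on $\Sigma$ and $\lambda$ only through $D_\mu$, which is why no condition on the spectrum appears.

\medskip\noindent\emph{Step 1: Identities.}
Fix $\mu\in\cM$, put $\lambda=\lambda(\mu)$, and drop $\mu$ from the notation. Define
\[
\vartheta=\frac\lambda\mu=1-\frac{\tr D}{n},\qquad\Gamma=\frac{\Sigma}{n\mu}=\frac1nD(I-D)^{-1},\qquad a=\Big(\frac{s+1/n}{n}\Big)^{1/2}.
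\]
We will repeatedly use $1/n\le a\le\sqrt{2/n}$, $\|D\|\le1$, and $\|D\|_F\le na$. For $S\subset[n]$, let $Z_S$ contain the rows of $Z$ in $S$, and set
\begin{gather*}
W_S=(\vartheta I+Z_S\Gamma Z_S^T)^{-1},\qquad H_S=\Gamma Z_S^TW_S,\qquad A_S=\Gamma-H_SZ_S\Gamma,\\
m_S=\vartheta+\tr A_S-1=\tr(A_S-D/n).
\end{gather*}
We omit the subscript when $S=[n]$, and write $-i$ and $-ij$ for the complements of $\{i\}$ and $\{i,j\}$. Thus, $W=\mu Q_\lambda$ and $H=H_\lambda$. For each sample, these inverses fail to exist at no more than $n2^n$ values of $\mu\in\cM$. Hence, for all but countably many $\mu$, they all exist almost surely. We call such $\mu$ generic, and take $\mu$ generic in Steps 2--4.

For $j\notin S$ and $S'=S\cup\{j\}$, put $v=A_Sz_j$ and $w=(\vartheta+z_j^TA_Sz_j)^{-1}$. Block inversion gives $W_{S'}=(W_S\oplus0)+w\,\iota\iota^T$, where $\iota^T=(-z_j^TH_S,1)$. Since $\Gamma Z_{S'}^T\iota=v$, it follows that
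\begin{equation}\label{eq:update}
\begin{gathered}
(W_{S'})_{jj}=w,\qquad(W_{S'})_{ij}=-w\,z_j^T(H_S)_{\cdot i}\quad(i\in S),\\
(H_{S'})_{\cdot j}=wv,\qquad A_{S'}=A_S-wvv^T.
\end{gathered}
\end{equation}
We write $v_j$ and $w_j$ when $S'=[n]$. Next, define
\begin{equation}\label{eq:lin}
\cL=\begin{pmatrix}\vartheta I+ZDZ^T/n&ZD/\sqrt n\\DZ^T/\sqrt n&D-I\end{pmatrix}.
\end{equation}
The Schur complement of $D-I$ is $\vartheta I+Z\Gamma Z^T=(K+\lambda I)/\mu$. Thus, $\cL$ is invertible exactly when $K+\lambda I$ is, and then
\begin{equation}\label{eq:inv}
\cL^{-1}=\begin{pmatrix}W&\sqrt nH^T\\\sqrt nH&-I-nA\end{pmatrix}.
\end{equation}
The second block row of $\cL\cL^{-1}=I$ reads
\begin{equation}\label{eq:rows}
(I-D)H=\frac1nDZ^TW,\qquad A-\frac Dn=DA-\frac1nDZ^TH^T.
\end{equation}
Consequently, for any matrix $B$,
\begin{equation}\label{eq:test}
\tr\{B(A-D/n)\}=\tr(BDA)-\avg w_i\,v_i^TBDz_i.
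\end{equation}

\medskip\noindent\emph{Step 2: Adding or deleting one observation.}
Let
\[
N_S=\max\{\|A_S\|_F/(Ma),\ M^3|m_S|\}.
\]
We claim that, on the event $\{\min(N_S,N_{S'})\le3\}$, we have $|m_S|\le1/2$ with overwhelming probability and
\begin{equation}\label{eq:stab}
\begin{gathered}
\|A_S\|_F\prec a,\qquad\|v\|\prec a,\qquad w=(1+m_S)^{-1}+\Op(a),\\
\|A_{S'}-A_S\|_F=|m_{S'}-m_S|\prec a^2,\qquad N_{S'}-N_S\prec n^{-1/2}.
\end{gathered}
\end{equation}
By \eqref{eq:hw} and \eqref{eq:update}, it suffices to prove the bounds on $\|A_S\|_F$ and $|m_S|$. They are immediate if $N_S\le3$, so suppose that $N_{S'}\le3$.

Write $A_S=\alpha\psi\psi^T+A_0$, where $\alpha$ is an eigenvalue of largest modulus, $\psi$ is a corresponding unit eigenvector, and $A_0\psi=0$. These objects are independent of $z_j$. Since $\alpha\psi\psi^T$ is a best rank-one approximation of $A_S$, we have $\|A_0\|_F\le\|A_{S'}\|_F\prec a$. The matrix $A_{S'}-A_0$ has rank at most two, so its trace is also $\Op(a)$. Therefore,
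\[
d:=\vartheta+z_j^TA_0z_j=1+m_{S'}+\Op(a).
\]
Now $1/w=d+\alpha(\psi^Tz_j)^2$, and \eqref{eq:update} gives $\alpha':=\psi^TA_{S'}\psi=\alpha dw$. Rearranging,
\[
\alpha\{d-\alpha'(\psi^Tz_j)^2\}=\alpha'd.
\]
Because $\alpha'\prec a$ and $\psi^Tz_j\prec1$, we obtain $\alpha\prec a$. Thus, $\|A_S\|_F\prec a$ and $m_S=m_{S'}+\Op(a)$, which proves the claim.

In particular, on $\{N\le1\}$, all $N_{-i}$ and $N_{-ij}$ are at most two with overwhelming probability, and \eqref{eq:stab} applies to both deletions.

\medskip\noindent\emph{Step 3: Averaging.}
For fixed integers $k\ge1$ and $l\ge0$, we have, on $\{N\le1\}$,
\begin{equation}\label{eq:avgA}
\avg z_i^TA_{-i}^kD^lz_i=\tr(A^kD^l)+\Op(a^k/\sqrt n).
\end{equation}
To prove this, take a $1$-Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$. Put $B_S=a^{-k}\chi(N_S)A_S^kD^l$. Then $\|B_S\|_F\le(3M)^k$. Moreover, $\|B_{-i}-B_{-ij}\|_F\prec n^{-1/2}$, because either both matrices vanish or \eqref{eq:stab} applies. By \eqref{eq:hw}, Lemma \ref{lem5} applies with $\omega_i=1$ and
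\[
\xi_i=z_i^TB_{-i}z_i-\tr B_{-i},\qquad\xi_i^j=z_i^TB_{-ij}z_i-\tr B_{-ij}.
\]
On $\{N\le1\}$, the cutoffs equal one with overwhelming probability. Also, $A-A_{-i}$ has rank one and norm $\Op(a^2)$, so $\tr(A_{-i}^kD^l)=\tr(A^kD^l)+\Op(a^{k+1})$. This proves \eqref{eq:avgA}.

\medskip\noindent\emph{Step 4: The bound $N\le1$ improves itself.}
All estimates in this step are on $\{N\le1\}$. We have $w_i=(1+m)^{-1}+\Op(a)$ and, for $l\ge1$, $z_i^TA_{-i}D^lz_i\prec na^2$. Taking $B=I$ and $B=D$ in \eqref{eq:test} and using \eqref{eq:avgA}, we obtain
\begin{align}
m&=\frac{m}{1+m}\tr(AD)+\Op(\sqrt n\,a^2),\label{eq:m1}\\
\tr(AD)-s&=\frac{m}{1+m}\tr(AD^2)+\Op(\sqrt n\,a^2).\label{eq:m2}
\end{align}
Here, $|m|\le M^{-3}$ and $|\tr(AD^2)|\le Mna^2\le2M$. By \eqref{eq:m2}, with overwhelming probability,
\[
1+m-\tr(AD)\ge1-s-5M^{-2}\ge1/(2M).
\]
Now \eqref{eq:m1} bounds $m$, and \eqref{eq:m2} then bounds $\tr(AD)-s$. Since $\sqrt n\,a^2\le\sqrt2\,a$, we arrive at
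\begin{equation}\label{eq:first}
|m|+|\tr(AD)-s|\prec\sqrt n\,a^2,\qquad w_i=1+\Op(a),\qquad v_i^TDz_i=s+\Op(a).
\end{equation}

Next, let $k\in\{1,3\}$. Telescoping $A^k-A_{-i}^k$ with \eqref{eq:update} gives
\[
v_i^TA^kDz_i=z_i^TA_{-i}^{k+1}Dz_i-w_i\sum_{l=0}^{k-1}(v_i^TA^{k-1-l}v_i)(z_i^TA_{-i}^{l+1}Dz_i).
\]
For $l\ge1$, we have $z_i^TA_{-i}^{l+1}Dz_i\prec a^{l+1}$, so the corresponding summand is $\Op(a^{k+2})$. By \eqref{eq:first}, the summand with $l=0$ is $s\,z_i^TA_{-i}^{k+1}z_i+\Op(a^{k+2})$. Take $B=A^k$ in \eqref{eq:test} and use \eqref{eq:avgA}. The two terms $\tr(A^{k+1}D)$ cancel, leaving
\[
(1-s)\tr A^{k+1}=\frac1n\tr(A^kD)+\Op(a^{k+1}/\sqrt n).
\]
Because $(1-s)^{-1}\le M\prec1$, the cases $k=1$ and $k=3$ yield
\begin{equation}\label{eq:second}
\tr A^2=\frac{s}{n(1-s)}+\Op(a^2/\sqrt n),\qquad\tr A^4\prec n^{-5/2}.
\end{equation}
Thus, $\tr A^2\le2Ma^2$ with overwhelming probability. Together with \eqref{eq:first}, this gives $N\le1/2$.

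The columns of $H$ are $w_iv_i$, so \eqref{eq:avgA} and \eqref{eq:second} imply
\begin{equation}\label{eq:HF}
\|H\|_F^2=\sum_iw_i^2z_i^TA_{-i}^2z_i=\frac{s}{1-s}+\Op(n^{-1/2}).
\end{equation}
For $i\ne j$, \eqref{eq:hw} and \eqref{eq:update} give $\|v_i-A_{-ij}z_i\|\prec a^2$. Hence,
\[
v_i^Tv_j=z_i^TA_{-ij}^2z_j+\Op(a^3)\prec\|A^2\|_F+a^3\prec n^{-5/4}.
\]
The diagonal entries of $H^TH$ are $\Op(1/n)$, and therefore
\begin{equation}\label{eq:Hop}
\|H\|^2\le\|H^TH\|_F\prec n^{-1/4}.
\end{equation}
Finally, $W_{ij}\prec a$ for $i\ne j$ by \eqref{eq:update}, so \eqref{eq:inv} gives $\|\cL^{-1}\|\prec\sqrt n$. We have proved that, for each generic $\mu\in\cM$, with overwhelming probability,
\begin{equation}\label{eq:boot}
N\le1\quad\Longrightarrow\quad N\le1/2\ \text{ and }\ \|\cL^{-1}\|\le n.
\end{equation}

\medskip\noindent\emph{Step 5: Continuity.}
Parametrize the path by $s$, and include $s=0$, which corresponds to $\mu=\infty$. At this point, $D=0$, $\cL=\diag(I,-I)$, and $N=0$. The matrices $D$ commute and increase with $s$. Hence,
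\[
\|D(s)-D(s')\|_F^2\le|\tr D(s)^2-\tr D(s')^2|=n|s-s'|.
\]
The upper left block of \eqref{eq:lin} has entries $1(i=j)+\{z_i^TDz_j-1(i=j)\tr D\}/n$. The moment versions of \eqref{eq:hw} therefore give, for every fixed $k>4$,
\[
\expect\|\cL(s)-\cL(s')\|_F^k\le C_k(n|s-s'|)^{k/2}.
\]
By Kolmogorov's criterion, whose constant does not depend on the dimension, the $1/4$-H\"older seminorm of $\cL(\cdot)$ has $k$th moment at most $C_kn^{k/2}$. Thus, with overwhelming probability,
\begin{equation}\label{eq:holder}
\|\cL(s)-\cL(s')\|_F\le n|s-s'|^{1/4}\quad\text{for all }s,s'.
\end{equation}

Choose $O(n^{100})$ nonrandom generic points that divide the range of $s$ into cells of length at most $n^{-100}$. Work on the event on which \eqref{eq:holder} holds and \eqref{eq:boot} holds at every grid point. Suppose that $N\le1/2$ and $\|\cL^{-1}\|\le n$ at one endpoint of a cell. Then $\cL$ is invertible throughout the cell, and $\cL^{-1}$ changes by at most $2n^{-22}$ in the Frobenius norm. By \eqref{eq:rows},
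\[
m=\tr(DA)-\frac1n\tr\{(DZ^T/\sqrt n)(\sqrt nH^T)\}.
\]
Each of the four factors has Frobenius norm at most $2n^2$. Consequently,
\begin{equation}\label{eq:cell}
\text{$m$, $D$, $W$, $H$, and $A$ change by at most $n^{-10}$ within the cell,}
\end{equation}
where matrices are measured in the Frobenius norm. Since $a\ge1/n$, we have $N\le1$ at the next grid point, and \eqref{eq:boot} restores the hypothesis there.

By induction from $s=0$, we have $N\le1$ at all grid points, \eqref{eq:cell} holds in every cell, and $K+\lambda(\mu)I$ is invertible for all $\mu\in\cM$. This matrix is positive definite for large $\mu$, and hence on all of $\cM$. The estimates \eqref{eq:first}, \eqref{eq:HF}, and \eqref{eq:Hop} now hold unconditionally on the grid, and \eqref{eq:cell} extends them to $\cM$ in the form stated in the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
\emph{Step 1: Truncation.}
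We have $\|\theta\|^2+\expect(u_i^2)\le C_y$. Replace $u_i$ by $u_i1(u_i^2\le n\ell)$, and redefine $y_i=z_i^T\theta+u_i$ with the same $\theta$. This changes the sample with probability at most $C/\ell$.

Let $\pi=\expect(u_iz_i)$ after truncation, and let $\Omega$ be the event that the $i$th error is truncated. The original error is orthogonal to $z_i$. Thus, for a unit vector $\psi$ and $k=\log n$, the Cauchy--Schwarz and H\"older inequalities give
\[
(\psi^T\pi)^2\le C_y\expect[(\psi^Tz_i)^21_\Omega]\le C_y\{\expect|\psi^Tz_i|^{2k}\}^{1/k}\pr(\Omega)^{1-1/k}\le(\log n)^C/n.
\]
Hence, $\|\pi\|\prec n^{-1/2}$. The weights $\omega_i=1+|u_i|$ satisfy the conditions of Lemma \ref{lem5} with $\zeta_i=(z_i,u_i)$. In particular, $\sum_i\omega_i^2\prec n$ and $\sigma_n^2\prec1$. We use the truncated data until Step 5.

\medskip\noindent\emph{Step 2: Stability of the estimator.}
Fix a grid point from the preceding proof, and keep its notation. The bounds \eqref{eq:first}, and \eqref{eq:stab} for one and two deletions, hold unconditionally at this point. Put
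\[
\tau=\|b\|+\sqrt n\,a,\qquad h_S=H_SY_S-\theta,\qquad e_S=\tau+\|h_S\|.
\]
Then $n^{-1/2}\le\tau\le C$, $s\le\tau^2$, and $a\le\tau/\sqrt n$. For $S'=S\cup\{j\}$ and $r=u_j-z_j^Th_S$, the block inversion preceding \eqref{eq:update} gives
\begin{equation}\label{eq:hupdate}
(W_{S'}Y_{S'})_j=wr,\qquad h_{S'}=h_S+wrv.
\end{equation}
When $S'=[n]$, we write $r_j$ for $r$; this is the leave-one-out residual. For $|S|\ge n-2$, we obtain
\begin{equation}\label{eq:hstab}
\|h_{S'}-h_S\|\prec a(|u_j|+\|h_S\|)\prec\omega_je_S/\sqrt n.
\end{equation}
Since $a|u_j|\prec\tau$ and $a\prec n^{-1/2}$, the first bound also gives $e_S\prec e_{S'}$. In particular,
\begin{equation}\label{eq:estab}
e_{-i}\prec e,\qquad|e_{-i}-e|\le\|h_{-i}-h\|\prec\omega_ie/\sqrt n,\qquad r_i\prec\omega_i+e.
\end{equation}

\medskip\noindent\emph{Step 3: Expansion of GCV.}
Let $g_S$ be any one of $h_S$, $Dh_S$, and $Db$. Then $\|g_S\|\le e_S$, and \eqref{eq:hstab} gives
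\[
\Big\|\frac{g_{S'}}{e_{S'}}-\frac{g_S}{e_S}\Big\|\le\frac{2\|h_{S'}-h_S\|}{e_S}\prec\frac{\omega_j}{\sqrt n}.
\]
Quantities with subscript $-i$ or $-ij$ are independent of $(z_i,u_i)$. By \eqref{eq:hw}, Lemma \ref{lem5} therefore applies to each of
\[
\xi_i=\frac{(u_iz_i-\pi)^Tg_{-i}}{e_{-i}}\qquad\text{and}\qquad\xi_i=\frac{(z_i^Th_{-i})(z_i^Tg_{-i})-h_{-i}^Tg_{-i}}{e_{-i}^2},
\]
where $\xi_i^j$ is obtained by replacing $-i$ with $-ij$. Observe that the first centering involves only $\expect(u_iz_i)$, and not $\expect(u_i|z_i)$. This is why the specification error can be arbitrary.

Multiply the two averages by $e$ and $e^2$, respectively. By \eqref{eq:estab} and $\sum_i\omega_i^2\prec n$, replacing these factors by $e_{-i}$ and $e_{-i}^2$ inside the averages costs $\Op(e/\sqrt n)$ and $\Op(e^2/\sqrt n)$. Similarly, the average of $h_{-i}^Tg_{-i}$ is $h^Tg+\Op(e^2/\sqrt n)$. Writing $\varepsilon=e(1+e)/\sqrt n$, we obtain
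\[
\avg u_iz_i^Tg_{-i}\prec\varepsilon,\qquad\avg(z_i^Th_{-i})(z_i^Tg_{-i})=h^Tg+\Op(\varepsilon).
\]
Since $r_i=u_i-z_i^Th_{-i}$ and $w_i=1+\Op(a)$, it follows that
\begin{align}
\avg w_ir_iz_i^Tg_{-i}&=-h^Tg+\Op(\varepsilon),\label{eq:cross}\\
\cv:=\avg r_i^2&=\sigma_n^2+\|h\|^2+\Op(\varepsilon).\label{eq:cv}
\end{align}
Moreover, $a\,\cv\prec a(1+e^2)\prec\varepsilon$, because $a\le e/\sqrt n$ and $a\prec n^{-1/2}$. By \eqref{eq:def} and \eqref{eq:hupdate},
\begin{equation}\label{eq:gcv}
\gcv(\lambda)=\frac{n^{-1}\sum_iw_i^2r_i^2}{(n^{-1}\sum_iw_i)^2}=\{1+\Op(a)\}\cv=\sigma_n^2+\|h\|^2+\Op(\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 4: Size of the excess risk.}
Applying the first identity in \eqref{eq:rows} to $Y$ gives
\[
h+b=Dh+\avg w_ir_iDz_i.
\]
Take the inner product with $b$ and use \eqref{eq:cross} with $g=Db$. This gives $b^Th=-\|b\|^2+\Op(\varepsilon)$. Next, take the inner product with $h$, substitute $h=h_{-i}+w_ir_iv_i$ in the $i$th summand, and use \eqref{eq:cross} with $g=Dh$. By \eqref{eq:first},
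\[
\|h\|^2+b^Th=\avg w_i^2r_i^2\,z_i^TDv_i+\Op(\varepsilon)=s\,\cv+\Op(\varepsilon).
\]
Combining these two relations with \eqref{eq:cv}, we find
\begin{equation}\label{eq:risk}
(1-s)\|h\|^2=\|b\|^2+s\sigma_n^2+\Op(\varepsilon).
\end{equation}
Because $(1-s)^{-1}\prec1$, this implies $e^2\prec\tau^2+e\tau+e^2/\sqrt n$. The last term can be absorbed on the left. Hence, $e\prec\tau$ and $\varepsilon\prec\tau/\sqrt n$.

\medskip\noindent\emph{Step 5: Uniformity.}
By \eqref{eq:gcv} and \eqref{eq:risk}, with probability at least $1-C/n$,
\begin{equation}\label{eq:tau}
\big|\gcv(\lambda)-\sigma_n^2-\|h\|^2\big|+\big|\|h\|^2-\cE^\circ(\mu)\big|\le(\log n)^C\tau/\sqrt n
\end{equation}
at all grid points. We have $\gcv(\lambda)=n\|WY\|^2/(\tr W)^2$, $h=HY-\theta$, and $\|Y\|^2\prec n$. By \eqref{eq:cell}, both sides of \eqref{eq:tau} change by $\Op(n^{-2})$ within a cell. Since $\tau/\sqrt n\ge1/n$, the bound extends to all $\mu\in\cM$.

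We now return to the original data, for which $\|h\|^2=\cE(\lambda)$. Assumption \ref{as2} gives $\pr(|u_i|>c_0)\ge c_0$, so $\sigma_n^2\ge c_0^3/2$ with overwhelming probability. Then \eqref{eq:tau} yields
\[
\tau^2\le C\cE^\circ(\mu)+2/n\le C\cE(\lambda)+(\log n)^C\tau/\sqrt n.
\]
Therefore, $\tau\le C\sqrt{\cE(\lambda)}+(\log n)^C/\sqrt n$. Substituting this in \eqref{eq:tau} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
Let $V(\lambda)=n\tr(Q_\lambda^2)/(\tr Q_\lambda)^2$. This function is nonincreasing, because the Cauchy--Schwarz inequality gives
\[
\frac{d}{d\lambda}\log V(\lambda)=2\frac{\tr Q_\lambda^2}{\tr Q_\lambda}-2\frac{\tr Q_\lambda^3}{\tr Q_\lambda^2}\le0.
\]
We first bound $V(\lambda_0)$ from below. Put $\mu_1=\mu_0(1+1/M)$ and $\lambda_1=\lambda(\mu_1)$. For $\mu\in[\mu_0,\mu_1]$, we have $s(\mu)\ge(\mu_0/\mu)^2s(\mu_0)\ge1-3/M$. Thus, $\lambda_1-\lambda_0\le3\mu_0/M^2$. Lemma \ref{lem1} gives $\tr Q_{\lambda(\mu)}=(n/\mu)\{1+\Op(n^{-1/2})\}$ for $\mu\in\cM$. Since $\tr Q_\lambda$ is convex with derivative $-\tr Q_\lambda^2$, with overwhelming probability,
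\[
\tr Q_{\lambda_0}^2\ge\frac{\tr Q_{\lambda_0}-\tr Q_{\lambda_1}}{\lambda_1-\lambda_0}\ge\frac{n/(2M\mu_0)}{3\mu_0/M^2}=\frac{nM}{6\mu_0^2}.
\]
It follows that $V(\lambda)\ge M/7$ for $-\lambda_{\min}(K)<\lambda\le\lambda_0$.

Let $\psi$ be a unit eigenvector of $K$ for its smallest eigenvalue, chosen as a function of $X$. At $\lambda_0$, we have $\psi_i^2\|Q\|\le Q_{ii}$ and $\|Q\|\ge\tr(Q^2)/\tr Q$. Hence, with overwhelming probability,
\[
\max_i\psi_i^2\le\frac{1}{V(\lambda_0)}\max_i\frac{n(Q_{\lambda_0})_{ii}}{\tr Q_{\lambda_0}}\le\frac8M.
\]
For such $X$, apply (F3) conditionally to the variables $\psi_iy_i$ with $\psi_i\ne0$, taking $t_i=c_0|\psi_i|$ and $t=1/\ell$. This gives $\pr(|\psi^TY|\le1/\ell\,|X)\le C/\ell$. Markov's inequality gives $\pr(\|Y\|^2>n\ell)\le C/\ell$. We exclude these two events.

Put $F(\lambda)=(\lambda_{\min}(K)+\lambda)^2Q_\lambda^2$. Then $\psi\psi^T\preceq F(\lambda)\preceq I$, the entries are rational of degree at most $Cn$, and
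\[
\gcv(\lambda)=V(\lambda)\frac{Y^TF(\lambda)Y}{\tr F(\lambda)}.
\]
If $\tr F(\lambda)\ge\ell^2$, the last ratio is at least $c$ by Lemma \ref{lem6}. Otherwise, it is at least $(\psi^TY)^2/\ell^2\ge\ell^{-4}$. Thus, simultaneously for $-\lambda_{\min}(K)<\lambda\le\lambda_0$,
\[
\gcv(\lambda)\ge\ell^2/7>\ell\ge\|Y\|^2/n=\gcv(\infty).
\]
The first inequality extends to the left endpoint by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
For $-\lambda_{\min}(K)<\lambda\le\lambda_0$, we have $H_\lambda=H_{\lambda_0}T$, where $T=(K+\lambda_0I)Q_\lambda$ is symmetric and $T\succeq I$. Hence, $H_\lambda H_\lambda^T\succeq H_{\lambda_0}H_{\lambda_0}^T$. Put $t=n^{1/5}$ and
\begin{align*}
F(\lambda)&=I-(I+tH_\lambda^TH_\lambda)^{-1}\\
&=I-(K+\lambda I)\{(K+\lambda I)^2+tX\Sigma X^T/n^2\}^{-1}(K+\lambda I).
\end{align*}
This family satisfies the conditions of Lemma \ref{lem6}, and $F(\lambda)\preceq tH_\lambda^TH_\lambda$. By Lemma \ref{lem1}, with overwhelming probability, $t\|H_{\lambda_0}\|^2\le1$ and $\|H_{\lambda_0}\|_F^2\ge M/2$. Therefore,
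\[
\tr F(\lambda)=\tr\phi(tH_\lambda H_\lambda^T)\ge\tr\phi(tH_{\lambda_0}H_{\lambda_0}^T)\ge tM/4\ge\ell^2.
\]
Lemma \ref{lem6} and Markov's inequality show that, with probability at least $1-C/\ell$,
\[
\|H_\lambda Y\|^2\ge Y^TF(\lambda)Y/t\ge cM
\]
for all these $\lambda$. Since $\cE(\lambda)=\|H_\lambda Y-\theta\|^2$ and $\cE(\infty)=\|\theta\|^2\le C_y$, the claim follows. The left endpoint is again covered by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By increasing $C$, we may assume that $n$ is large. Work on the events of Lemmas \ref{lem1} and \ref{lem2} and, if $p/n>1-1/M$, of Lemmas \ref{lem3} and \ref{lem4}. Then both $\lambdahat$ and $\lambda^*$ belong to the closure of $\lambda(\cM)$ in $\Lambda$. The expansion of GCV in Lemma \ref{lem2} extends to this closure by continuity. It also shows that $\cE(\lambdahat)$ is finite, since $\gcv(\lambdahat)\le\gcv(\infty)<\infty$.

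Let $\eta=(\log n)^C/\sqrt n$ with the constant of Lemma \ref{lem2}, and put $U=\sqrt{\cE(\lambdahat)}$ and $U_*=\sqrt{\cE(\lambda^*)}$. In the inequality $\gcv(\lambdahat)\le\gcv(\lambda^*)$, the term $\sigma_n^2$ cancels, and we obtain
\[
U^2-U_*^2\le\eta(U+U_*)+2\eta^2,\qquad\text{that is,}\qquad(U-U_*-\eta)(U+U_*)\le2\eta^2.
\]
If $U-U_*>2\eta$, the left side of the last inequality exceeds $2\eta^2$. Hence, $U\le U_*+2\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Take $\nu=1$ and use the same event and notation. Lemma \ref{lem2} implies
\begin{equation}\label{eq:root}
\sup_{\mu\in\cM}\Big|\sqrt{\cE(\lambda(\mu))}-\sqrt{\cE^\circ(\mu)}\Big|\le2\eta.
\end{equation}
Since $\sigma_n^2\ge c$, we have $\cE^\circ(\mu)\ge c\rho_n$ on $\cM$. Thus, $U_*\ge\sqrt{c\rho_n}-2\eta$. If $\eta^2/\rho_n\to0$, then $1\le U/U_*\le1+2\eta/U_*\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
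Assumptions \ref{as1}--\ref{as3} hold, and $\beta_0=\beta$ because $\delta$ is even. The eigenvalues of $\Sigma$ are $1+\gamma$, in the direction of $\beta$, and one. Hence,
\[
\|b_\mu\|^2=\frac{\alpha\mu^2}{(1+\gamma+\mu)^2},\qquad0\le s(\mu)-\frac{p-1}{n(1+\mu)^2}\le\frac1n.
\]
Both $\sigma_n^2$ and its reciprocal are bounded in probability, and $1/n=o(\gamma^{-1/2})$. The choice $\mu^4=\sigma_n^2\gamma^3/\alpha$ belongs to $\cM$ with probability tending to one and gives $\cE^\circ(\mu)=(2+o_{\pr}(1))\sqrt{\alpha\sigma_n^2/\gamma}$. Conversely, any $\mu\in\cM$ with a smaller value must satisfy $\mu/\gamma\to0$ and $\mu\to\infty$, so that
\[
\cE^\circ(\mu)\ge(1-o_{\pr}(1))\Big(\frac{\alpha\mu^2}{\gamma^2}+\frac{\sigma_n^2\gamma}{\mu^2}\Big)\ge(2-o_{\pr}(1))\sqrt{\alpha\sigma_n^2/\gamma}.
\]
Since $n\gamma^{-1/2}$ grows as a positive power of $n$, the first assertion follows from \eqref{eq:root}, Lemma \ref{lem4}, and Theorem \ref{thm1}.

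For the second assertion, Lemma \ref{lem4} handles $\lambda\le\lambda_0$. On $\cM$, we have $(1+\mu)^2>(p-1)/n\to\infty$, and therefore
\[
\lambda(\mu)\le\mu-\frac{(p-1)\mu}{n(1+\mu)}=\mu-(1-o(1))\gamma.
\]
Thus, $\lambda(\mu)\ge-\kappa^2\gamma$ forces $\mu\ge(1-\kappa^2-o(1))\gamma$. Then $\|b_\mu\|^2$ is bounded away from zero, and \eqref{eq:root} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
We have $\expect(y_i^2)=2$, and the noise is Gaussian, so Assumptions \ref{as1} and \ref{as2} hold. By symmetry, $\beta_0=0$ and $\cE(\infty)=0$. Put $G=(X^TY)^2/\|X\|^2$ and $t=n\lambda/(\|X\|^2+n\lambda)\in[0,1]$. Then
\[
\gcv(\lambda)=\frac{n(\|Y\|^2-G+t^2G)}{(n-1+t)^2},\qquad\cE(\lambda)=\frac{(1-t)^2G}{\|X\|^2}.
\]
The derivative of GCV in $t$ has the sign of $(n-1)tG-(\|Y\|^2-G)$. Its minimizer therefore satisfies $\hat t\le\|Y\|^2/\{(n-1)G\}$.

We have $\|X\|^2/n\to1$ in probability, $\|Y\|^2=O_{\pr}(n)$, and $\sum_ix_i\epsilon_i=O_{\pr}(\sqrt n)$. With probability tending to $\exp(-1)$, exactly one $|x_i|$ exceeds $q_n$. On this event, $|X^TY|\ge\sqrt n\,q_n-O_{\pr}(\sqrt n)$. Since $q_n\to\infty$, we obtain $G\ge(1-o_{\pr}(1))q_n^2$ and $\hat t=o_{\pr}(1)$. Hence, $\cE(\lambdahat)\ge(1-o_{\pr}(1))q_n^2/n$ on this event.
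\end{proof}

\end{document}
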